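\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\alg}{\textsc{Regret-Leader}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bfseries Measuring Incentive Compatibility in Ad Auctions\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Schrijvers and Sodomka cast the measurement of Incentive Compatibility (IC) regret in a black-box auction as a bandit problem. At each of $T$ steps, a bidder splits $n$ auctions into $m+1$ blocks and tries bids from a finite set $B$. Their error bounds contain $\ln T$ and inverse utility gaps. We remove both and determine the optimal rate. For the \emph{advertiser problem} with any $m\ge2$, one algorithm has error $O\big(|B|/(T\sqrt{mn})\big)$ at every horizon, and $O\big(|B|/(nT)\big)$ once $T$ exceeds a polynomial in $|B|$ and $n$. Both bounds are tight among algorithms that submit distinct bids, provided $|B|\ge4m+5$. They improve the bound implied by recent work on bandits with probing by factors $\sqrt{n/m}$ and $n/m$. For the \emph{demand-side platform (DSP) problem} in which values and bids may switch roles, four blocks give error $O\big(|B|/(nT)\big)$ at long horizons. This is optimal for any fixed number of blocks, and earlier bounds were quadratic in $|B|$.
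\end{abstract}

\section{Introduction}
An ad impression often passes through several auctions, run by different companies, before it is sold. An advertiser or a demand-side platform (DSP) sees only the allocation and the price at the end of this chain. To learn whether truthful bidding is a good strategy, it has to experiment. The quantity to be measured is the \emph{IC regret} of a value $v$,
\[
\max_{b\in B}\ u^*(v,b)-u^*(v,v),
\]
where $u^*(v,b)$ is the expected utility of bidding $b$ with value $v$.

Feng, Schrijvers and Sodomka \cite{FSS19} formulated the design of such experiments as online learning. In their advertiser problem $v$ is given, and in their DSP problem one seeks the largest IC regret over all $v$. The measurement error after $T$ steps is a pseudo-regret $\E[R(T)]$ divided by $T$. Their main theorem \cite[Theorem 3.1]{FSS19} states that, for the advertiser problem, a UCB algorithm achieves
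\begin{equation}\label{eq:old}
\E[R(T)]\le\sum_{b:\,\Delta(b)>0}\left(\frac{32(m+1)U^2\ln T}{n\Delta(b)}+\frac{\pi^2\Delta(b)}{3m}\right).
\end{equation}
Here $U$ bounds the utility, $\Delta(b)$ is the utility gap between $b$ and the best bid $b^*$, and each step has $n$ auctions and $m$ test bids.

We show that for every $m\ge2$ this can be replaced by
\begin{equation}\label{eq:new}
\E[R(T)]\le C\sum_{b\ne b^*}\min\left\{\frac{U^2}{n\Delta(b)},\ \frac{U}{\sqrt{mn}}\right\},
\end{equation}
with an absolute constant $C$. The factor $(m+1)\ln T$ and the second term of \eqref{eq:old} are gone, and small gaps no longer make the bound diverge. For large $T$ the same algorithm has pseudo-regret $O(U|B|/n)$. Its error is then of order $U$ times the number of bids divided by the total number of auctions, and we prove a matching lower bound.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:adv} gives the algorithm and its analysis, and Section~\ref{sec:dsp} applies them to the DSP problem. Section~\ref{sec:ext} treats the switching variant and the lower bounds. Two proofs are deferred to the appendix.

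\subsection{Related Work}
Black-box tests of incentive compatibility begin with Lahaie et al.\ \cite{LMSV18}. Balcan, Sandholm and Vitercik \cite{BSV19} estimate approximate incentive compatibility of a known mechanism from sampled types, and Deng et al.\ \cite{DLMZ20} propose a metric based on small bid perturbations.

The closest results concern \emph{bandits with probing}, where a learner selects $m$ of $K$ arms, receives the largest realized reward, and competes with the best mean. Bhaskara et al.\ \cite{BGIKM23} obtained regret $O(K^2)$ with three probes. Guan \cite{G26} determined the minimax regret, $\Theta\big(\frac{K-m}{K}\min\{T,K/m\}\big)$ for $2\le m<K$, even when only the maximum is observed. The advertiser problem is a probing problem, so Guan's theorem already gives the gap-free and horizon-free bound $O(U|B|/m)$. With (value, bid) pairs as arms, it gives $O(U|B|^2/m)$ for the DSP problem with switching and $m\ge3$.

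These bounds do not decrease with $n$, although in an ad system $n$ is typically far larger than $m$. To go below them we use two features of the model of \cite{FSS19}: each observation is an average over a block, and each bid is tried on one block before the clock starts. The second feature is why Guan's lower bound does not apply; see Section~\ref{sec:disc}.

\subsection{Contributions}
\begin{enumerate}
\item For the advertiser problem we prove \eqref{eq:new} at every horizon and the bound $O(U|B|/n)$ at long horizons (Theorems~\ref{thm:adv} and~\ref{thm:long}). The algorithm knows neither $T$ nor the gaps.
\item For both versions of the DSP problem we remove $\ln T$ and replace the sum over $|B|^2$ pairs by a sum over $|B|$ bids. With switching we also obtain gap-free bounds (Theorems~\ref{thm:dsp} and~\ref{thm:switch}).
\item We prove matching lower bounds for the gap-free advertiser rates and, for fixed $m$, for the long-horizon switching rate. We also show that without switching the DSP pseudo-regret cannot be bounded independently of both $T$ and the gaps (Theorem~\ref{thm:lower}).
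\end{enumerate}

\section{Model and Preliminaries}\label{sec:model}
The model is that of \cite{FSS19}. We write $K=|B|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Auctions for a Test Bidder}
Each auction independently draws an allocation rule $g:B\to[0,1]$ and a payment rule $p:B\to\mathbb R_{\ge0}$ from an unknown distribution $\mathcal F$. Bidding $b$ with value $v\in B$ yields utility $vg(b)-p(b)\in[-U,U]$, with mean $u^*(v,b)$. Put $rgt(v,b)=u^*(v,b)-u^*(v,v)$. The target $rgt^*$ is $\max_b rgt(v,b)$ in the advertiser problem and $\max_{v,b}rgt(v,b)$ in the DSP problem.

\subsection{Online Learning Model}
Each step consists of $m+1$ blocks of $N=n/(m+1)$ auctions, where $m<K$. At step $t$ the bidder submits $b_t^j\in B$ throughout block $j$ and sees that block's average allocation and payment. These determine the block's average utility $\widetilde u_t^j(w,b_t^j)$ at every value $w$. As in the \textsc{Init} routine of \cite{FSS19}, each bid is tried on one block before step 1, and these blocks are not counted in the regret.

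The last block receives a truthful bid $b_t^{m+1}=v_t$. In the advertiser problem $v_t=v$, and in the DSP problem the bidder chooses $v_t$. The empirical IC regret is
\[
\widetilde{rgt}_t=\max_{j\le m}\ \widetilde u_t^j(v_t,b_t^j)-\widetilde u_t^{m+1}(v_t,v_t).
\]
In the DSP problem \emph{with switching}, any block can act as the truthful one:
\[
\widetilde{rgt}_t=\max_{i\ne j}\ \big\{\widetilde u_t^j(b_t^i,b_t^j)-\widetilde u_t^i(b_t^i,b_t^i)\big\}.
\]
An algorithm \emph{uses distinct bids} if $b_t^1,\dots,b_t^m$ are always distinct, as they are in \cite{FSS19}.

\begin{definition}[Pseudo-Regret and error]
$\E[R(T)]=T\cdot rgt^*-\E\sum_{t\le T}\widetilde{rgt}_t$, and $\mathcal E(T)=\E[R(T)]/T$.
\end{definition}

The pseudo-regret is signed. A maximum of noisy measurements is biased upwards, and our gap-free bounds use this bias, as do those of \cite{BGIKM23,G26}. We therefore also bound the \emph{selection regret} $\E[\overline R(T)]$, defined in the same way with every $\widetilde u$ replaced by its mean $u^*$. It is nonnegative, and $\E[R(T)]\le\E[\overline R(T)]$ by Jensen's inequality. The proofs in \cite{FSS19} go through this quantity.

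\paragraph{Actions and terms.}
A \emph{term} $s=(w,x)$ consists of a value $w$ and a bid $x$, and stands for $u^*(w,x)$.
\begin{itemize}
\item In the advertiser problem the set of \emph{actions} is $\A=B$. Action $b$ has the single term $(v,b)$ and payoff $f(b)=u^*(v,b)$.
\item In the DSP problem $\A=B\times B$. Action $(v,b)$ has the term $(v,b)$ with a plus sign, the term $(v,v)$ with a minus sign, and payoff $f(v,b)=rgt(v,b)$.
\end{itemize}
An action \emph{uses} the bids of its terms. To \emph{submit} it is to give each term its own block, which produces an unbiased measurement $\widetilde f(a)$ of $f(a)$. Fix an optimal action $a^*$, called $b^*$ in the advertiser problem, and define
\[
f^*=f(a^*),\qquad \Delta(a)=f^*-f(a),\qquad
\Delta_x=\min\{\Delta(a):a\ne a^*,\ a\text{ uses }x\},\qquad \Delta_{\min}=\min_x\Delta_x.
\]
We use the conventions $\min\emptyset=\infty$ and $1/0=\infty$. In the advertiser problem $\Delta_b=\Delta(b)$ for $b\ne b^*$, and $\Delta_{b^*}=\infty$.

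\subsection{More Related Work}
Several ingredients below come from earlier work. Bhaskara et al.\ \cite{BGIKM23} rank arms by mean plus a multiple of variance and pay for the offset with the surplus of the maximum. Guan \cite{G26} pairs a leader with either a challenger or a random arm, and charges each estimation error to the step at which its arm is next sampled. We use these devices, with mean absolute deviation in place of variance so that the offset scales with the noise. Randomized confidence widths appear in \cite{VMDK20}, waiting for an optimistic draw is familiar from Thompson sampling \cite{AG13}, and last-exit times of sample means are classical \cite{CL75}. Degenne, Garcelon and Perchet \cite{DGP18} showed that free extra observations make gap-dependent regret bounded in $T$. Their bounds have logarithmic factors in the gaps, which our selection regret bounds avoid.

\section{The Advertiser Problem}\label{sec:adv}
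We describe the algorithm and most of its analysis for general actions, so that later sections can reuse them. Set $h=\lfloor m/2\rfloor$ in the advertiser problem and $h=1$ in the DSP problem. In both cases, no two members of a set of $h$ actions use a common bid.

For a term $s=(w,x)$, let $X_i(s)$ be the average utility at value $w$ in the $i$th recorded block of bid $x$, and put
\[
\widehat u_k(s)=\frac1k\sum_{i\le k}X_i(s),\qquad
\widehat d_k(s)=\frac1k\sum_{i\le k}|X_i(s)-\widehat u_k(s)|.
\]
Let $k_t(x)\ge1$ count the blocks of $x$ recorded before step $t$. Let $\widehat f_t(a)$ be the signed sum of the current estimates $\widehat u$ over the terms of $a$. For a parameter $\kappa\in\{0,1/600\}$, define
\[
I_t(a)=\widehat f_t(a)+\kappa\sum_{\text{terms }(w,x)\text{ of }a}\widehat d_{k_t(x)}(w,x),\qquad
J_t(a,z)=\widehat f_t(a)+\frac{zU}{\sqrt{N\min\{k_t(x):a\text{ uses }x\}}}.
\]

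\begin{algorithm}[H]
\caption{\alg$(\kappa)$. Ties are broken in a fixed order.}
\begin{algorithmic}
\State \textbf{Initialize:} record one block for every bid.
\For{$t=1,2,\dots$}
\State Let the \emph{leaders} $G_t$ be the $h$ actions with the largest $I_t$.
\State Choose the \emph{companions} by one of three modes, each with probability $1/3$:
\State\quad\textsc{Pair}: the bid of rank $h+1$ under $I_t$ (advertiser), or a second copy of the leader (DSP).
\State\quad\textsc{Explore}: draw $z_t=2^i$ with probability $2^{-i}$, $i\ge1$; take the top $h$ actions under $J_t(\cdot,z_t)$.
\State\quad\textsc{Uniform}: one uniformly random action.
\State Submit the leaders and companions, and record their blocks.
\EndFor
\end{algorithmic}
\end{algorithm}

In the advertiser problem, a companion that is already a leader is submitted only once. Spare blocks receive different unused bids, and neither they nor the truthful block are recorded. The algorithm thus uses distinct bids.

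\begin{theorem}\label{thm:adv}
In the advertiser problem with $m\ge2$, for every $\mathcal F$ and every $T$,
\begin{align*}
\E[R(T)]&\le C\sum_{b\ne b^*}\min\left\{\frac{U^2}{n\Delta(b)},\frac{U}{\sqrt{mn}}\right\}&&\text{for }\kappa=1/600,\\
\E[\overline R(T)]&\le C\sum_{b\ne b^*}\frac{U^2}{n\Delta(b)}&&\text{for }\kappa=0.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:long}
There are absolute constants $C_0,C_1\ge1$ such that the following holds with $T_0=C_0|B|^3N^{C_1}$. In the advertiser problem with $m\ge2$, for every $\mathcal F$ and every $T\ge T_0$, \alg$(1/600)$ satisfies $\E[R(T)]\le CU|B|/n$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:adv}}
In all proofs we rescale so that $U=1$, and write $\beta=1/N$ and $\Y=\{2^i:i\in\mathbb Z\}$. We regard the recorded blocks of each bid as an i.i.d.\ sequence drawn in advance. These sequences are independent of each other and of the algorithm's coins.

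\paragraph{Estimation errors.}
For a term $s$, let $\xi_i(s)=X_i(s)-u^*(s)$, $\sigma(s)^2=\E\xi_1(s)^2\le\beta$ and $d(s)=\E|\xi_1(s)|$. Define
\[
D_k(s)=\max\Big\{\Big|\frac1k\sum_{i\le k}\xi_i(s)\Big|,\ \Big|\frac1k\sum_{i\le k}|\xi_i(s)|-d(s)\Big|\Big\}\le2.
\]
The triangle inequality gives
\begin{equation}\label{eq:D}
|\widehat u_k(s)-u^*(s)|\le D_k(s),\qquad |\widehat d_k(s)-d(s)|\le2D_k(s).
\end{equation}
For $y>0$ let $L_s(y)=\sup\{k:D_k(s)\ge y\}$, with $\sup\emptyset=0$. For $\gamma\ge0$ put
\[
M_s(y)=\E\Big[L_s(y)\big(1+y^2L_s(y)/\beta\big)^{3/2}\Big],\qquad
\Gamma_s(\gamma)=\sum_{y\in\Y:\ y\ge\max\{\gamma/32,\ \kappa d(s)/6\}}yM_s(y).
\]
The quantity $\Gamma_s(\gamma)$ will bound the total cost of those errors on $s$ that are large enough to hide a gap $\gamma$.

\begin{lemma}\label{lem:conc}
We have $M_s(y)\le C\beta/y^2$ and $\Gamma_s(\gamma)\le C\beta/\gamma$. If $\kappa=1/600$, then also
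\begin{equation}\label{eq:Gamma}
\Gamma_s(\gamma)\le C(\sigma(s)+\beta)\exp\left(-\frac{2^{-15}\gamma^2}{\sigma(s)^2+\beta\gamma}\right),
\end{equation}
where the exponential is read as $1$ if $\gamma=0$.
\end{lemma}
\begin{proof}
Drop $s$ from the notation. We may assume $d>0$ and $y\le2$, since otherwise $L(y)=0$. The variable $\xi=\xi_1$ is a sum of independent centered variables bounded by $2\beta$. Hence $\E\xi^4\le3\sigma^4+4\beta^2\sigma^2$, and H\"older's inequality $\sigma^6\le d^2\,\E\xi^4$ gives
\begin{equation}\label{eq:holder}
\sigma^2\le2d(\sigma+\beta).
\end{equation}
For $|\lambda|\le1/(2\beta)$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2}$. With an independent copy $\xi'$, Jensen's inequality and symmetry give
\[
\E e^{\lambda(|\xi|-d)}\le\E\cosh\big(\lambda(|\xi|-|\xi'|)\big)\le\E\cosh\big(\lambda(\xi-\xi')\big)\le e^{2\lambda^2\sigma^2}.
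\]
So if $S_k$ are the partial sums of any of the four sequences $\pm\xi_i$, $\pm(|\xi_i|-d)$, then $\exp(\lambda S_k-2k\lambda^2\sigma^2)$ is a supermartingale. Take $\lambda=y/(4\sigma^2+2\beta y)$ and put $\ell=(8\sigma^2+4\beta y)/y^2\le16\beta/y^2$. Since $\lambda y-2\lambda^2\sigma^2\ge1/\ell$, Ville's inequality yields $\PP(L\ge k)\le4e^{-k/\ell}$.

Sample means form a reverse martingale, so Doob's maximal inequality also gives $\PP(L\ge1)\le3d/y$. Taking the geometric mean of the two bounds,
\[
\PP(L\ge k)\le4\sqrt{\min\{1,d/y\}}\;e^{-k/(2\ell)}\qquad(k\ge1).
\]
Now $M(y)\le\E\phi(L)$ for $\phi(k)=k(1+16k/\ell)^{3/2}$, and $\phi(k)-\phi(k-1)\le Ce^{k/(8\ell)}$. Summing these increments against the tail bound,
\[
M(y)\le C\sqrt{\min\{1,d/y\}}\;e^{-1/(4\ell)}\sum_{k\ge1}e^{-k/(8\ell)}
\le C\sqrt{\min\{1,d/y\}}\;\ell\,e^{-1/(4\ell)}.
\]
Thus $M(y)\le C\beta/y^2$, and a geometric sum gives $\Gamma(\gamma)\le C\beta/\gamma$.

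For $y\ge\gamma/32$, the factor $e^{-1/(4\ell)}$ is at most the exponential in \eqref{eq:Gamma}. The remaining factor in our bound on $yM(y)$ is at most $C(\sigma^2/y+\beta\sqrt{d/y})$. Its sum over $y\in\Y$ with $y\ge d/3600$ is at most $C(\sigma^2/d+\beta)$, and \eqref{eq:holder} finishes the proof.
\end{proof}

One bid may be evaluated at many values. The next lemma controls all of them through at most three, which is what makes the DSP bounds linear in $K$. Given a bid $x$ and a nonempty finite set $V$ of values, the \emph{anchors} of $V$ are $\min V$, $\max V$, and a minimizer of $d(\cdot,x)$ on $V$. Write $\psi_k(s)=|\widehat u_k(s)-u^*(s)|+\kappa\widehat d_k(s)$.

\begin{lemma}\label{lem:anchor}
If $v\in V$ and $\psi_k(v,x)\ge y\ge18\kappa d(v,x)$, then $D_k(w,x)\ge y/4+\kappa d(w,x)$ for some anchor $w$.
\end{lemma}
\begin{proof}
Drop $x$. Write $v=(1-\theta)w_0+\theta w_1$ with $\theta\in[0,1]$, where $w_0$ is the minimizer and $w_1$ is $\min V$ or $\max V$. The noise $\xi_1(w)$ is affine in $w$. So $\theta d(w_1)\le d(v)+(1-\theta)d(w_0)\le2d(v)$, and therefore $(1-\theta)d(w_0)+\theta d(w_1)\le3d(v)$.

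By \eqref{eq:D}, $\psi_k\le2D_k+\kappa d$. If the conclusion failed, we would have $\psi_k(w_i)<y/2+3\kappa d(w_i)$ for $i=0,1$. As $\psi_k$ is convex in the value, this would give $\psi_k(v)<y/2+9\kappa d(v)\le y$, a contradiction.
\end{proof}

\paragraph{Recovering the optimal action.}
Let $D_t^*$ be the largest of the errors $D_{k_t(x)}(w,x)$ over the terms $(w,x)$ of $a^*$, and let $s_t$ be a term attaining it. We bound the time this error spends at each scale.

\begin{lemma}\label{lem:recover}
Let $s$ be a term of $a^*$, let $y\in\Y$, and let $\tau_s(y)$ count the steps with $s_t=s$ and $y\le D_t^*<2y$. Then
\[
\E\tau_s(y)\le CM_s(y)+\frac Ch\sum_{x\in B}\min\{M_s(y),\beta/\Delta_x^2\}.
\]
\end{lemma}
\begin{proof}
Condition on all the sample sequences. Let $x^*$ be the bid of $s$, and let $L=L_s(y)$, which is almost surely finite. If $L=0$ no step is counted, so assume $L\ge1$. Let $z$ be the least power of two that is at least $2+4y\sqrt{L/\beta}$. At a counted step $k_t(x^*)\le L$, and so
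\[
J_t(a^*,z)\ge f^*-4y+z\sqrt{\beta/L}\ge f^*+\sqrt{\beta/L}.
\]
Call a counted step \emph{useful} if its mode is \textsc{Explore} and $z_t=z$. Given the past, a counted step is useful with probability $1/(3z)$.

At most $L$ useful steps have a companion that uses $x^*$, because each of them increases $k_t(x^*)$. At any other useful step $a^*$ is not a companion, so each of the $h$ companions $a$ satisfies
\begin{equation}\label{eq:companion}
\widehat f_t(a)-f(a)+z\sqrt{\beta/\min\{k_t(x):a\text{ uses }x\}}\ \ge\ \Delta(a)+\sqrt{\beta/L}.
\end{equation}
Let $v_-$ and $v_+$ be the extreme values in the problem (both equal to $v$ for the advertiser). For $x\ne x^*$ put
\[
\delta_x=\Delta_x+\sqrt{\beta/L},\qquad
Q_x=4z^2\beta/\delta_x^2+L_{(v_-,x)}(\delta_x/4)+L_{(v_+,x)}(\delta_x/4).
\]
If the bonus in \eqref{eq:companion} is at least half of the right side, the least sampled bid $x$ of $a$ has $k_t(x)\le4z^2\beta/\delta_x^2$. Otherwise some term $(w,x)$ of $a$ has $|\widehat u_{k_t(x)}(w,x)-u^*(w,x)|\ge\delta_x/4$, and by convexity in $w$ the same holds at $v_-$ or $v_+$. Either way, $a$ uses a bid $x\ne x^*$ with $k_t(x)\le Q_x$, and this count now increases. Hence there are at most $L+h^{-1}\sum_{x\ne x^*}Q_x$ useful steps, and
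\[
\E[\tau_s(y)\mid\text{samples}]\le3z\Big(L+\frac1h\sum_{x\ne x^*}Q_x\Big).
\]
Both $L$ and $z$ depend only on the samples of $x^*$. Given those samples, independence and Lemma~\ref{lem:conc} bound the mean of $Q_x$ by $Cz^2\beta/\delta_x^2\le Cz^2\min\{L,\beta/\Delta_x^2\}$. Finally, $z\le C(1+y^2L/\beta)^{1/2}$. This gives $\E[z^3L]\le CM_s(y)$ and $\E[z^3]\le C(1+y^2M_s(y)/\beta)\le C$, which proves the lemma.
\end{proof}

\paragraph{Charging the regret.}
Let $\rho_t$ be real random variables, each determined by the history before step $t$. We say that $(\rho_t)$ \emph{has witnesses} if, whenever $\rho_t>0$, that history determines a set $W_t$ of $h$ actions such that each $a\in W_t$ satisfies:
\begin{enumerate}
\item[(i)] $\Delta(a)\ge\rho_t$, and $\Delta(a)\ge72\kappa d(s)$ for every term $s$ of $a$;
\item[(ii)] $I_t(a)\ge I_t(a^*)$;
\item[(iii)] $a$ is a leader or companion at step $t$ with conditional probability at least $1/3$.
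\end{enumerate}
For each bid $x$, fix a partition $\mathcal P_x$ of the set of values $w$ for which $(w,x)$ is a term of some $a\ne a^*$. For $V\in\mathcal P_x$, let $\Delta_{V,x}$ be the least gap of an action $a\ne a^*$ with a term in $V\times\{x\}$.

\begin{lemma}\label{lem:master}
If $(\rho_t)$ has witnesses, then for every $T$,
\begin{equation}\label{eq:master}
\E\sum_{t\le T}\rho_t\le\frac Ch\sum_{x\in B}\Bigg(\sum_{V\in\mathcal P_x}\ \sum_{\text{anchors }w\text{ of }V}\Gamma_{(w,x)}(\Delta_{V,x})
+\sum_{\text{terms }s\text{ of }a^*}\min\Big\{\Gamma_s(\Delta_{\min}),\frac\beta{\Delta_x}\Big\}\Bigg).
\end{equation}
In particular,
\begin{equation}\label{eq:simple}
\E\sum_{t\le T}\rho_t\le\frac Ch\sum_{x\in B}\frac\beta{\Delta_x}\ \text{ if }\kappa=0,\qquad
\E\sum_{t\le T}\rho_t\le\frac Ch\sum_{x\in B}\min\Big\{\frac\beta{\Delta_x},\sqrt\beta\Big\}\ \text{ if }\kappa=\frac1{600}.
\end{equation}
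\end{lemma}
\begin{proof}
Set $W_t=\emptyset$ when $\rho_t\le0$, so that always $\rho_t\le h^{-1}\sum_{a\in W_t}\Delta(a)$. Sum this over $t$. \textbf{Term 1} collects the witnesses with $I_t(a)\ge f^*-\Delta(a)/2$, and \textbf{Term 2} collects the rest.

\textbf{Term 1.} Here $I_t(a)-f(a)\ge\Delta(a)/2$, so some term $(v,x)$ of $a$ has $\psi_{k_t(x)}(v,x)\ge\Delta(a)/4$. By (i) and Lemma~\ref{lem:anchor}, some anchor $w$ of the part containing $v$ has $D_{k_t(x)}(w,x)\ge\Delta(a)/16+\kappa d(w,x)$. Thus $\Delta(a)\le16\Phi_x(k_t(x))$, where
\[
\Phi_x(k)=\sum_{V\in\mathcal P_x}\ \sum_{\text{anchors }w}D_k(w,x)\,\1\{D_k(w,x)\ge\Delta_{V,x}/16+\kappa d(w,x)\}.
\]
Different witnesses use different bids, and $k_t(x)$ increases whenever $x$ is recorded. So by (iii),
\[
\E[\textbf{Term 1}]\le\frac{48}h\sum_x\E\sum_t\1\{x\text{ is recorded at }t\}\Phi_x(k_t(x))\le\frac{48}h\sum_x\E\sum_{k\ge1}\Phi_x(k).
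\]
For $y\in\Y$, at most $L_{(w,x)}(y)$ indices $k$ have $D_k(w,x)\in[y,2y)$. They contribute only if $y>\Delta_{V,x}/32+\kappa d(w,x)/2$. Hence each anchor adds at most $2\Gamma_{(w,x)}(\Delta_{V,x})$ to $\E\sum_k\Phi_x(k)$.

\textbf{Term 2.} By \eqref{eq:D} and (ii),
\[
f^*-3D_t^*+\kappa d(s_t)\le I_t(a^*)\le I_t(a)<f^*-\Delta(a)/2.
\]
So $D_t^*>0$. If $s_t=s$ and $D_t^*\in[y,2y)$, then $\Delta(a)<12y$ and $y>\kappa d(s)/6$. Let $r(y)$ be the number of bids with $\Delta_x<12y$. Such a step has at most $\min\{h,r(y)\}$ witnesses in Term 2. Since $M_s(y)\le C\beta/y^2$, we have $r(y)M_s(y)\le C\sum_x\min\{M_s(y),\beta/\Delta_x^2\}$. Lemma~\ref{lem:recover} now gives
\[
\E[\textbf{Term 2}]\le\sum_{s,y}\frac{12y\min\{h,r(y)\}}h\,\E\tau_s(y)
\le\frac Ch\sum_s\sum_x\sum_y y\min\{M_s(y),\beta/\Delta_x^2\},
\]
where $y\in\Y$ ranges over $y>\max\{\Delta_{\min}/12,\kappa d(s)/6\}$. The innermost sum is at most $\Gamma_s(\Delta_{\min})$. Splitting it at $y=\Delta_x$ shows that it is also at most $C\beta/\Delta_x$. This proves \eqref{eq:master}.

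For \eqref{eq:simple}, take the trivial partitions and apply Lemma~\ref{lem:conc} with $\sigma+\beta\le2\sqrt\beta$.
\end{proof}

\paragraph{Finding witnesses.}
For $\kappa=0$, take $\rho_t=\min_{a\in G_t}\Delta(a)$, which bounds the selection regret of step $t$. If $\rho_t>0$, then $a^*\notin G_t$, and $W_t=G_t$ satisfies (i)--(iii).

For $\kappa=1/600$, write $\E_t$ for expectation given the history before step $t$, and define
\begin{equation}\label{eq:rho}
\eta=\max_{a\ne a^*}\E\big(\widetilde f(a)-\widetilde f(a^*)\big)_+,\qquad
\rho_t=rgt^*-\E_t[\widetilde{rgt}_t]+\frac{\eta}{3|\A|}.
\end{equation}
Here and below, different measurements come from different blocks and are independent. We claim that
\begin{equation}\label{eq:eta}
\sum_{a'\ne a}\E\big(\widetilde f(a')-\widetilde f(a)\big)_+\ge\eta\qquad\text{for every action }a.
\end{equation}
Let $a^\circ$ attain $\eta$. The case $a=a^*$ is immediate. If $a=a^\circ$, the summand $a'=a^*$ equals $\eta+\Delta(a^\circ)$. Otherwise, by Jensen's inequality, the summands $a'=a^\circ$ and $a'=a^*$ are at least $\E(\widetilde f(a^\circ)-f^*)_+$ and $\E(\widetilde f(a^*)-f^*)_+=\E(f^*-\widetilde f(a^*))_+$. These add up to at least $\eta$.

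For a leader $a$, consider the expected excess of the step's largest measurement over $\widetilde f(a)$. It is nonnegative in every mode, and at least $\eta/|\A|$ in mode \textsc{Uniform} by \eqref{eq:eta}. Let $P_t(a)$ be its value in mode \textsc{Pair}. Then
\begin{equation}\label{eq:leader}
\rho_t\le\Delta(a)-P_t(a)/3\qquad\text{for all }a\in G_t.
\end{equation}
So far we have used only that all submitted actions enter the maximum defining $\widetilde{rgt}_t$.

Now consider the advertiser problem and suppose $\rho_t>0$. By \eqref{eq:leader}, $a^*\notin G_t$, so the top $h+1$ bids under $I_t$ satisfy (ii) and (iii). Let $a_0$ have the smallest gap among them, and let $W_t$ consist of the other $h$. Fix $a\in W_t$ and write $\{a,a_0\}=\{a_1,a_2\}$ with $a_1\in G_t$. Both bids are submitted in mode \textsc{Pair}, and both have gaps in $[0,\Delta(a)]$. Averaging out the noise of $a_0$ by Jensen's inequality,
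\[
P_t(a_1)\ge\E\big(\widetilde f(a_2)-\widetilde f(a_1)\big)_+\ge d(v,a)/2-\Delta(a).
\]
Applying \eqref{eq:leader} to $a_1$ gives $\rho_t\le\Delta(a)$ and $P_t(a_1)<3\Delta(a)$. Hence $d(v,a)<8\Delta(a)$, and (i) holds because $72\cdot8<600$.

Finally, $\E[R(T)]\le\E\sum_{t\le T}\rho_t$ for the choice \eqref{eq:rho}. Since $\beta/h\le4/n$ and $\sqrt\beta/h\le4/\sqrt{mn}$, both claims of Theorem~\ref{thm:adv} follow from \eqref{eq:simple}.\qed

\subsection{Discussion}\label{sec:disc}
Theorem~\ref{thm:long}, proved in Appendix~\ref{app:long}, uses the term $\eta$ that we have just discarded. If $\eta$ is not tiny, the upward bias of later measurements eventually offsets the early losses. If $\eta$ is tiny, anti-concentration shows that every comparison with noise well above $U/N$ has a gap of many standard deviations, and such comparisons cost little. Together with Theorem~\ref{thm:lower}, this gives the optimal rate.

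\begin{corollary}
Let $m\ge2$, $|B|\ge4m+5$ and $T\ge T_0$. Among algorithms that use distinct bids, the minimax error of the advertiser problem is $\mathcal E(T)=\Theta\big(U|B|/(nT)\big)$.
\end{corollary}

One may prefer to charge for the initialization. It fits into $\lceil K/m\rceil$ steps of $m$ distinct bids, with no bid used more than twice. Each step costs at most the average gap of its bids, so the bounds increase by at most $\frac2m\sum_b\Delta(b)$. This has the order of the second term of \eqref{eq:old}. Its worst case, $O(UK/m)$, is the search cost that Guan \cite{G26} shows to be unavoidable from a cold start when $m\le K/2$.

\section{The DSP Problem}\label{sec:dsp}
For $m\ge3$ we run \alg\ with one leader and one companion. The leader $(v_t,b_t)$ places $v_t$ in block $m+1$ and $b_t$ in block 1. The companion occupies blocks 2 and 3. Any other blocks receive arbitrary bids and are not recorded. In the DSP problem, with or without switching, our algorithm may place the same bid in several blocks.

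\begin{theorem}\label{thm:dsp}
In the DSP problem with $m\ge3$, with or without switching, \alg$(0)$ satisfies, for every $\mathcal F$ and every $T$,
\[
\E[R(T)]\le\E[\overline R(T)]\le C\sum_{x\in B}\frac{(m+1)U^2}{n\Delta_x}.
\]
\end{theorem}
\begin{proof}
The leader enters the maximum defining $\widetilde{rgt}_t$, so its gap $\rho_t$ bounds the selection regret of step $t$. The set $W_t=G_t$ satisfies (i)--(iii), and \eqref{eq:simple} applies with $h=1$.
\end{proof}

The leading term in \cite[Theorem 4.2]{FSS19} is $\sum_{a\ne a^*}384(m+1)U^2\ln T/(n\Delta(a))$, a sum over $|B|^2-1$ pairs. Up to a constant, Theorem~\ref{thm:dsp} keeps at most $|B|$ of these summands, each at most twice, and drops the factor $\ln T$.

\section{Extensions and Discussions}\label{sec:ext}
\subsection{Switching value and bid}
With switching, the companion also enters the maximum. This makes gap-free bounds possible.

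\begin{theorem}\label{thm:switch}
In the DSP problem with switching and $m\ge3$, \alg$(1/600)$ satisfies, for every $\mathcal F$ and every $T$,
\[
\E[R(T)]\le C\sum_{x\in B}\min\left\{\frac{(m+1)U^2}{n\Delta_x},\ U\sqrt{\frac{m+1}n}\right\}.
\]
For $T\ge T_0$ it also satisfies $\E[R(T)]\le C(m+1)U|B|/n$.
\end{theorem}
\begin{proof}
Define $\rho_t$ by \eqref{eq:rho}, so that \eqref{eq:leader} holds. Mode \textsc{Pair} yields two independent measurements $\widetilde f(a)$ and $\widetilde f'(a)$ of the leader $a$. For any term $s$ of $a$, keep one block of $s$ and average out the other three. This gives
\[
P_t(a)\ge\E\big(\widetilde f'(a)-\widetilde f(a)\big)_+\ge d(s)/2.
\]
If $\rho_t>0$, it follows that $\rho_t\le\Delta(a)$ and $d(s)<6\Delta(a)$. So $W_t=\{a\}$ satisfies (i)--(iii), and \eqref{eq:simple} gives the first claim. The second is proved in Appendix~\ref{app:long}.
\end{proof}

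For this problem, \cite{FSS19} obtain error $O\big(|B|^2(\ln T)^{2/3}/(n^{2/3}T)\big)$ after tuning $m$, with a constant that depends on the gaps. Theorems~\ref{thm:switch} and~\ref{thm:lower} give the following.

\begin{corollary}
Fix $m\ge3$. The DSP problem with switching can be solved with error $O\big(U|B|/(T\sqrt n)\big)$ at every horizon. For $|B|\ge4m+5$ and $T\ge T_0$, its minimax error over all algorithms is $\Theta\big(U|B|/(nT)\big)$. The constants depend only on $m$.
\end{corollary}

\subsection{Lower bounds}
The following bounds hold for randomized algorithms that know $T$ and receive the initialization for free. They concern arbitrary black boxes $\mathcal F$; a particular auction format may be easier. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $|B|\ge4m+5$. In each case below, for every algorithm some $\mathcal F$ gives the stated bound.
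\begin{enumerate}
\item[(a)] Let $T\ge|B|/(m+1)$. In the advertiser problem with distinct bids, $\E[R(T)]\ge U(|B|-1)/(16n)$. In all three problems with unrestricted bids, $\E[R(T)]\ge U(|B|-1)/(16(m+1)n)$.
\item[(b)] In the advertiser problem with distinct bids, $\E[R(T)]\ge cU|B|/\sqrt{mn}$ at $T=\lfloor(|B|-1)/(4m)\rfloor$.
\item[(c)] In the DSP problem without switching, $\E[R(T)]\ge cU\sqrt{T/n}$ for any given $T\ge1$.
\end{enumerate}
\end{theorem}

Part (b) shows that $U|B|/\sqrt{mn}$ is the best gap-free bound valid at all horizons. In particular, Theorem~\ref{thm:long} needs some lower limit on $T$.

\section{Conclusion}
At long horizons, the minimax error of measuring IC regret in the model of \cite{FSS19} has order $U|B|/(nT)$ when $|B|\ge4m+5$. We proved this for the advertiser problem with any number $m\ge2$ of distinct test bids, and for the DSP problem with switching and any fixed $m\ge3$. Our constants are large. In particular, the proof gives the exponent $C_1=2^{21}$, so the long-horizon results identify the limiting rate but not a practical waiting time. It remains open how quickly the minimax pseudo-regret falls from $U|B|/\sqrt{mn}$ to $U|B|/n$, and how it depends on $m$ when bids may be repeated.

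\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:long} and of the second claim of Theorem~\ref{thm:switch}}\label{app:long}
In both problems it suffices to show that $\E[R(T)]\le CK\beta/h$ for $T\ge T_0$. The sequence $(\rho_t)$ of \eqref{eq:rho} has witnesses, and
\[
\E[R(T)]=\E\sum_{t\le T}\rho_t-\frac{T\eta}{3|\A|}.
\]
Set $C_1=2^{21}$. By \eqref{eq:simple} the first term is at most $CK$, and $|\A|\le K^2$. So if $\eta\ge N^{-C_1}$ and $C_0$ is large enough, then $\E[R(T)]\le0$ for all $T\ge T_0$. From now on assume $\eta<N^{-C_1}$.

We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT91} in the following form. There are absolute constants $A_0,c_0>0$ such that, if $S$ has variance $\sigma^2$ and is a finite sum of independent centered variables bounded in absolute value by $2\beta$, then
\begin{equation}\label{eq:kolm}
\PP(S>\theta\sigma)\ge e^{-\theta^2}\qquad\text{whenever }A_0\le\theta\le c_0\sigma/\beta.
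\end{equation}
Fix an absolute integer $j_0\ge1$ such that every $j>j_0$ satisfies $A_0\le2^{10}\sqrt j\le c_02^{j-1}$ and $2^8\sqrt j\le2^j$. A term $s$ has \emph{class} $j>j_0$ if $2^{j-1}\beta<\sigma(s)\le2^j\beta$, and class $j_0$ if $\sigma(s)\le2^{j_0}\beta$.

\medskip\noindent\textbf{Claim.} \emph{Let $a\ne a^*$. If a term $s$ of $a$ or of $a^*$ has class $j>j_0$, then $\Delta(a)\ge\gamma_j:=2^{8+j}\beta\sqrt j$.}

\medskip
Suppose not. Then $\Delta(a)<2^9\sigma(s)\sqrt j$. In $\widetilde f(a)-\widetilde f(a^*)$, average out all blocks except one block of $s$. For the appropriate sign, Jensen's inequality and \eqref{eq:kolm} give
\[
\eta\ge\E\big(\pm\xi_1(s)-\Delta(a)\big)_+
\ge2^9\sigma(s)\sqrt j\cdot\PP\big(\pm\xi_1(s)>2^{10}\sigma(s)\sqrt j\big)\ge\beta\exp(-2^{20}j).
\]
Since $2^{j-1}<\sigma(s)/\beta\le\sqrt N$, we have $j\le2(j-1)\le\log_2N$. Hence $\eta\ge N^{-1-2^{20}/\ln2}\ge N^{-C_1}$. This contradiction proves the claim.

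By \eqref{eq:Gamma}, a term of class $j_0$ has $\Gamma_s(\gamma)\le C\beta$ for all $\gamma\ge0$. Now let $s$ have class $j>j_0$ and let $\gamma\ge\gamma_j$. The ratio $\gamma^2/(\sigma(s)^2+\beta\gamma)$ increases in $\gamma$, and $\beta\gamma_j\le4^j\beta^2$. The ratio is therefore at least $\gamma_j^2/(2\cdot4^j\beta^2)=2^{15}j$, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:class}
\Gamma_s(\gamma)\le C\beta(2/e)^j.
\end{equation}

Apply Lemma~\ref{lem:master}, letting $\mathcal P_x$ group the values $w$ by the class of $(w,x)$. The anchors of a part belong to that part. By the claim, a part $V$ of class $j>j_0$ has $\Delta_{V,x}\ge\gamma_j$. So for each $x$, the sum over parts in \eqref{eq:master} is at most $C\beta\big(1+\sum_{j>j_0}(2/e)^j\big)\le C\beta$.

If a term of $a^*$ has class $j>j_0$, the claim applies to every $a\ne a^*$, so $\Delta_{\min}\ge\gamma_j$. Thus every term $s$ of $a^*$ has $\Gamma_s(\Delta_{\min})\le C\beta$, whatever its class. Altogether, $\E[R(T)]\le\E\sum_{t\le T}\rho_t\le CK\beta/h$.\qed

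\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All instances have $g\equiv0$ and payments in $[0,1]$, so IC regret is a difference of payments. Multiplying payments by $U$ gives the general case. In (a) and (b), fix $v\in B$ (the known value, in the advertiser problem) and draw $b^*$ uniformly from $B\setminus\{v\}$. It suffices to bound the pseudo-regret averaged over the random instance. These two parts are noisy versions of the hidden-arm argument used in \cite{G26}.

\paragraph{(a)}
Every bid pays 1, except that each auction with bid $b^*$ is free with probability $q$. Then $rgt^*=q$. Let $\nu=1$ in the case of distinct bids and $\nu=m+1$ otherwise. Let $Z\le\nu T$ count the blocks given to $b^*$ in steps $1,\dots,T$. In every version of the problem, $\widetilde{rgt}_t$ is at most the sum, over the blocks of step $t$, of the fraction of free auctions. Hence $\E[R(T)]\ge q(T-\E Z)$.

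Run the algorithm with the same coins on the instance in which all payments are 1, and let $Z_0$ be the corresponding count. This run is independent of $b^*$, so
\[
\E Z_0\le\mu:=\frac{(m+1)T}{K-1},\qquad\text{where }1\le\mu\le T/4.
\]
The two runs agree unless one of the first $N(1+Z_0)$ auctions with bid $b^*$ is free, counting the initialization. This has probability at most $2qN\mu$. With $q=1/(8\nu N\mu)$ we get $\E Z\le\mu+2qN\mu\cdot\nu T\le T/2$. Therefore $\E[R(T)]\ge qT/2=(K-1)/(16\nu n)$.

\paragraph{(b)}
Let $Y=\mathrm{Bin}(N,1/2)/N-1/2$. There is $\theta\in(0,1/2]$ such that $\omega=\PP(Y\ge\theta)$ satisfies
\begin{equation}\label{eq:theta}
\E(Y-\theta)_+\le\theta\omega/2\qquad\text{and}\qquad\theta\omega\ge c/\sqrt N.
\end{equation}
For large $N$, take $\theta=1/\sqrt N$. The variable $2\sqrt N\,Y$ has unit variance and converges in law to a standard normal $G$, and $\E(G-2)_+<\PP(G\ge2)$, so \eqref{eq:theta} holds. For the finitely many remaining $N$, take $\theta=1/2$.

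Bid $b^*$ pays a fresh $\mathrm{Bernoulli}(1/2)$ amount in each auction, and bid $v$ pays 1. Every other bid $b$ pays a constant $1/2+Y_b$. These constants are drawn once, independently, with $Y_b$ distributed as $Y$ conditioned on $Y\ge\theta$. The loss $rgt^*-\widetilde{rgt}_t$ equals the smallest average payment among the $m$ test blocks, minus $1/2$. A step without $b^*$ loses at least $\theta$. A step with $b^*$ gives it one block, so its expected loss is at least $\E\min\{Y,\theta\}=-\E(Y-\theta)_+\ge-\theta\omega/2$.

With probability $\omega$, the initial block of $b^*$ has average payment at least $1/2+\theta$. Conditioned on this event, the initial observations of the $K-1$ candidates are i.i.d.\ and independent of the identity of $b^*$. Until $b^*$ is submitted, the run coincides with the one in which every bid repeats its initial observation forever. That run submits at most $mT\le(K-1)/4$ candidates by step $T$. So with probability at least $3\omega/4$, bid $b^*$ is not submitted in steps $1,\dots,T$. It follows that
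\[
\E[R(T)]\ge T\left(\frac{3\theta\omega}4-\frac{\theta\omega}2\right)\ge\frac{cK}{m\sqrt N}\ge\frac{cK}{\sqrt{mn}}.
\]

\paragraph{(c)}
Two fixed bids pay $\mathrm{Bernoulli}(1/2+\epsilon)$ and $\mathrm{Bernoulli}(1/2-\epsilon)$, in uniformly random order, where $\epsilon\le1/4$. All other bids pay 0, so $rgt^*=1/2+\epsilon$. Without switching, $\widetilde{rgt}_t$ is at most the average payment in block $m+1$. The expected loss of a step is thus nonnegative, and it is at least $2\epsilon$ unless $v_t$ is the more expensive of the two bids.

Including the initialization, at most $nT+2N\le2nT$ auctions use these two bids. The Kullback--Leibler divergence between the laws of the run under the two orders is therefore at most $CnT\epsilon^2$. For $\epsilon=c/\sqrt{nT}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$. At each step, $v_t$ then differs from the more expensive bid with probability at least $1/4$. Hence $\E[R(T)]\ge\epsilon T/2\ge c\sqrt{T/n}$.\qed

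\end{document}
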